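# A short validity proof for the transportation auction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Castañón showed that their auction algorithm solves a feasible transportation problem with integer data, $N$ sources and $M$ sinks, if the bidding increment satisfies $0<\epsilon<1/\min\{M,N\}$ and the starting point satisfies a suitable slackness condition. We give a short proof under their assumptions on the starting point. One weak duality inequality yields termination, and the same inequality, applied to rounded prices, yields optimality. For the assignment form of the algorithm, they allow more general starting points. We show that prices can then fall, contrary to a step in the original proof, and we prove separately that the theorem remains true.

## 1. Introduction

In this paper, we simplify the analysis of the auction algorithm of Bertsekas and Castañón [2]. Their method extends the assignment auction of Bertsekas [1] by splitting each sink into identical objects and letting each source bid for several objects at a time. The main result of [2] is that, on a feasible problem with integer data and from a start satisfying a strengthened $\epsilon$-complementary slackness condition, the method ends with an optimal flow if $0<\epsilon<1/\min\{M,N\}$.

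The proof in [2] has three parts. A case analysis of the bids shows that the slackness condition is preserved. Termination follows by counting the persons and objects whose profits and prices would diverge in an infinite run. Optimality follows by extracting a simple improving cycle from a nonoptimal flow. The method was later placed within a generic algorithm for minimum cost flow [3], and Walsh and Dieci [7] analyzed a different bidding rule for real data. There are very short termination proofs for the ordinary assignment auction with all pairs admissible (see [5]), but they compare each object with an unassigned one, which a bidder in a sparse problem may be unable to reach.

Our proof uses no diverging sets, paths or cycles. We first choose an invariant that treats all bids alike. We then observe that weak duality bounds the profit of every bidder from below, which bounds the number of iterations. Finally, we shift and round the dual variables, so that the same inequality proves optimality.

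Two of these devices have precedents. Summing approximate slackness conditions against a fixed feasible solution is familiar from scaling algorithms, such as that of Gabow and Tarjan [4]. Shifting and rounding is used by Valencia and Vargas [6, proposition 2.8] to recover exact prices for a matching already known to be optimal. Here the rounding is itself the optimality proof, and its symmetry explains the constant $\min\{M,N\}$. Our invariant is a small modification of the one in [2].

Section 2 describes the algorithm and states the theorem. Section 3 contains the short proof. It applies to what we call regular starts, which include every start allowed for the transportation algorithm in [2, section 4]. Section 4 checks that it also covers the flow form of that algorithm. Section 5 treats the remaining starts allowed in [2, section 3]. It requires more work, but for these starts the original proof has a gap, and we know of no earlier proof.

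## 2. The auction algorithm with similar persons and objects

There are sources $i=1,\dots,N$ and sinks $j=1,\dots,M$, and $(i,j)$ is an *arc* if $j\in A(i)$. The problem is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i,j}a_{ij}f_{ij}\\
\text{subject to}\quad&\sum_j f_{ij}=\alpha_i,\qquad \sum_i f_{ij}=\beta_j,\qquad f_{ij}\ge0,
\end{aligned}\tag{TP}
$$

where the sums run over arcs, the $a_{ij}$ are integers, and the $\alpha_i,\beta_j$ are positive integers. We assume throughout that (TP) is feasible, and write $n=\sum_i\alpha_i=\sum_j\beta_j$.

We regard sink $j$ as a set of $\beta_j$ *objects*, and write $x\sim y$ if objects $x$ and $y$ lie in the same sink. A set of objects is *mixed* if it meets at least two sinks. A quantity indexed by a sink may also be indexed by any of its objects; for example, $a_{ix}=a_{ij}$ for $x\in j$. Let $O(i)$ be the set of objects in the sinks of $A(i)$. Feasibility implies $|O(i)|\ge\alpha_i$.

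An *assignment* is a family of disjoint sets $H_i\subset O(i)$ with $|H_i|\le\alpha_i$. We say that $i$ *holds* the objects of $H_i$. The flow $f_{ij}$ of the assignment is the number of objects of sink $j$ held by $i$. Each object has a *price* $p_x$, and its *value* for $i$ is $v_{ix}=a_{ix}-p_x$.

Fix $\epsilon>0$. A source with $|H_i|<\alpha_i$ is a *bidder*. The algorithm repeats the following two phases until there is no bidder, at which point $f$ is feasible. Ties are broken arbitrarily.

**BIDDING PHASE**

Each bidder $i$ lists the objects of $O(i)\setminus H_i$ by nonincreasing value. Let $B_i$ consist of $H_i$ and the first $\alpha_i-|H_i|$ objects of the list. Let $w_i$ be the value of the first remaining object $y$ for which $B_i\cup\{y\}$ is mixed. If there is no such object, let $w_i$ be any real number not exceeding $\min_{y\in O(i)}v_{iy}$. For every $x\in B_i$, source $i$ bids

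$$
b_{ix}=a_{ix}-w_i+\epsilon=p_x+(v_{ix}-w_i)+\epsilon. \tag{1}
$$

**ASSIGNMENT PHASE**

Each object that receives a bid goes to a highest bidder, and that bid becomes its price. Other objects keep their holders and prices.

This is the algorithm AUCTION-SOP of [2], with sources and sinks as the similarity classes of persons and objects. The rule for $w_i$ combines cases (a) and (b) of that paper. Its case (c), which is excluded from the analysis there, is included here with a finite $w_i$; we do not use infinite prices.

We record three properties of a bid.

**(a)** Every object of $B_i\setminus H_i$ has value at least $w_i$. Also, $B_i$ contains a *best object*, that is, one of maximum value in $O(i)$, and this value is at least $w_i$.

**(b)** If $y\in O(i)\setminus B_i$ and $B_i\cup\{y\}$ is mixed, then $v_{iy}\le w_i$.

**(c)** If $x\in B_i$ and $v_{ix}<w_i$, then $x\in H_i$, and there is a $y\in O(i)$ with $H_i\cup\{y\}$ mixed and $v_{iy}\ge w_i$.

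The first two follow from the ordering of the list. In (c), we have $x\in H_i$ by (a), and $w_i$ must be the value of an object $y_0$ with $B_i\cup\{y_0\}$ mixed. This set contains some $z\not\sim x$. Take $y=z$ if $z\notin H_i$, and $y=y_0$ otherwise.

The strengthened slackness condition of [2], called $\epsilon$-CSS, is

$$
v_{ix}\ge v_{iy}-\epsilon\qquad\text{for all } x\in H_i,\ y\in O(i)\text{ with } y\not\sim x. \tag{2}
$$

The theorem to be proved is the following.

**PROPOSITION 1**

*Let (TP) be feasible and let $0<\epsilon<1/\min\{M,N\}$. If the initial assignment and prices satisfy $\epsilon$-CSS, the algorithm terminates, and its final flow is optimal.*

## 3. Termination and optimality

We call an assignment and its prices *regular* if

$$
v_{ix}\ge v_{iy}-\epsilon\qquad\text{for all } x\in H_i,\ y\in O(i)\text{ with } H_i\cup\{y\}\text{ mixed}. \tag{3}
$$

This implies (2), and adds to it only some inequalities with $y\sim x$. The empty assignment is regular with any prices. An $\epsilon$-CSS start is regular if the objects of each sink have equal prices, which is the assumption made for the transportation algorithm in [2, section 4].

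Primes will denote quantities at the end of an iteration.

**PROPOSITION 2**

*An iteration that begins in a regular state lowers no price and ends in a regular state.*

*Proof*

If $x\in B_i$ and $v_{ix}<w_i$, then (c) and (3) give $v_{ix}\ge w_i-\epsilon$. Thus every bid (1) is at least the current price, and no price falls.

A source that does not bid keeps some of its objects, at unchanged prices, so (3) persists for it. A bidder ends with a set $H_i'\subset B_i$ of objects of value $w_i-\epsilon$. If $H_i'\cup\{y\}$ is mixed, so is $B_i\cup\{y\}$. Hence $v'_{iy}\le w_i$, by (1) if $y\in B_i$ and by (b) otherwise. This is (3). Q.E.D.

We say that vectors $\pi,q$ satisfy *$\epsilon$-CS on a set $F$ of arcs* if

$$
\pi_i+q_j\ge a_{ij}\ \text{ on all arcs},\qquad \pi_i+q_j\le a_{ij}+\epsilon\ \text{ on } F. \tag{4}
$$

Under (2), the sink prices and source profits

$$
q_j=\min_{x\in j}p_x,\qquad \pi_i=\max_{j\in A(i)}\{a_{ij}-q_j\}
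$$

satisfy $\epsilon$-CS on the support of $f$. Indeed, let $i$ hold $x\in j$. If a best object of $i$ lies in $j$, then $\pi_i=a_{ij}-q_j$. Otherwise $\pi_i\le v_{ix}+\epsilon\le a_{ij}-q_j+\epsilon$.

Let $u_i=\alpha_i-\sum_jf_{ij}$ and $d_j=\beta_j-\sum_if_{ij}$ be the unused supplies and unmet demands. For any $\pi,q$ satisfying $\epsilon$-CS on the support of $f$, and any feasible flow $g$, we have

$$
\begin{aligned}
\sum_{i,j}a_{ij}g_{ij}&\le\sum_i\alpha_i\pi_i+\sum_j\beta_jq_j\\
&\le\sum_{i,j}(a_{ij}+\epsilon)f_{ij}+\sum_iu_i\pi_i+\sum_jd_jq_j .
\end{aligned}\tag{5}
$$

Both conclusions of proposition 1 will come from this inequality. Let $C=\max|a_{ij}|$. Adding a constant to all prices does not affect the algorithm, so we assume that the initial prices lie in an interval $[0,D]$.

**PROPOSITION 3**

*For any $\epsilon>0$ and any regular start, the algorithm terminates within $n(1+K/\epsilon)$ iterations, where $K=n(2C+D+\epsilon)$.*

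*Proof*

Prices do not fall, so every profit is at most $C$. An unassigned object has never received a bid, so $q_j\le D$ whenever $d_j>0$. Let $i$ be a bidder, so that $u_i\ge1$. Keeping one copy of $\pi_i$ in (5) and bounding all other terms, we obtain

$$
-nC\le\pi_i+(n-1)C+n(D+\epsilon). \tag{6}
$$

The best object in $B_i$ therefore has price at most $C-\pi_i\le K$. By (a) and (1), the iteration raises this price by at least $\epsilon$. This can happen to each of the $n$ objects at most $1+K/\epsilon$ times. Q.E.D.

**PROPOSITION 4**

*If $\pi,q$ satisfy $\epsilon$-CS on $F$ and $0<\epsilon<1/\min\{M,N\}$, then some integer vectors satisfy $0$-CS on $F$.*

*Proof*

Condition (4) is symmetric in sources and sinks, so we may assume $N\epsilon<1$. It is also unaffected by adding a number $\theta$ to every $\pi_i$ and subtracting it from every $q_j$. For each $i$, the numbers $\theta\in[0,1)$ for which $\pi_i+\theta$ has fractional part below $\epsilon$ form a set of length $\epsilon$. These $N$ sets do not cover $[0,1)$, so we may assume $\lfloor\pi_i\rfloor\le\pi_i-\epsilon$ for all $i$. Then

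$$
\pi_i+q_j-1<\lfloor\pi_i\rfloor+\lceil q_j\rceil<\pi_i+q_j-\epsilon+1 .
$$

By (4), the integer in the middle is at least $a_{ij}$ on every arc, and at most $a_{ij}$ on $F$. Q.E.D.

*Proof of proposition 1 for regular starts*

By proposition 3, the algorithm ends with a flow $f$ for which $u=0$ and $d=0$. By propositions 2 and 4, some vectors satisfy $0$-CS on its support. For these vectors, (5) reads $\sum a_{ij}g_{ij}\le\sum a_{ij}f_{ij}$ for every feasible $g$. Q.E.D.

## 4. The algorithm in terms of flows

In [2, section 4], the algorithm is restated with one flow and one price per arc. The bids are the same, but each sink ranks all of its offers together. We call this the *pooled* assignment phase. The offers at sink $j$ are the bids for its objects, together with one standing offer for each of its objects not held by a bidder. A standing offer consists of the current price and the current holder, if any. The sink fills its $\beta_j$ objects with the $\beta_j$ highest offers. (The formulas in [2] display only the new bids. The standing offers must be understood, since otherwise a source that does not bid would lose all its flow.)

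**PROPOSITION 5**

*For regular starts, propositions 1–3 also hold with the pooled assignment phase.*

*Proof*

The assignment phase of section 2 selects $\beta_j$ distinct offers at sink $j$, one per object. The $\beta_j$ highest offers can therefore be placed on the objects so that each price is at least what that phase would give. Thus no price falls, and each new price is at least every bid for that object.

Moreover, a bidder ends with objects of value $w_i-\epsilon$ in sinks met by $B_i$. Any other source keeps some of its objects at their old prices, up to relabeling within sinks. Unassigned objects still have prices at most $D$. These are the only properties of the assignment phase used in section 3. Q.E.D.

This completes the proof of the transportation theorem of [2].

## 5. Starts from which prices can fall

We return to the assignment phase of section 2, and assume only that the start satisfies $\epsilon$-CSS. Proposition 2 of [2] asserts that no price can then fall. The following example shows otherwise.

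Let the sinks be $\{x_1,x_2,x_3\}$ and $\{y\}$, and let all $a_{ij}$ be zero. Source 1 has supply 3, is joined to both sinks, and holds $x_1$ and $y$. Source 2 has supply 1, is joined only to the first sink, and holds $x_3$. The prices

$$
p_{x_1}=2\epsilon,\qquad p_y=\epsilon,\qquad p_{x_2}=p_{x_3}=0
$$

satisfy (2). Source 1 has $B_1=\{x_1,y,x_2\}$ and $w_1=0$, so the price of $x_1$ falls to $\epsilon$.

We handle such starts by introducing nondecreasing *reference prices* $Q_j$, which are used only in the analysis. Initially $Q_j=q_j+\epsilon$, and each iteration sets

$$
Q_j'=\max\Big\{Q_j,\ \min_{x\in j}\max\{p_x,p_x'\}\Big\}.
$$

Thus $Q_j\ge q_j$ at all times, and every object $x$ satisfies

$$
Q_x\le Q_x'\le\max\{Q_x,p_x,p_x'\}. \tag{7}
$$

We write $V_{iy}=a_{iy}-Q_y$.

**PROPOSITION 6**

*From any $\epsilon$-CSS start, the following hold at all times:*

(i) *$p_x\ge Q_x-\epsilon$ for every object $x$;*

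(ii) *$v_{ix}\ge V_{iy}-\epsilon$ if $x\in H_i$, $y\in O(i)$, and $H_i\cup\{y\}$ is mixed;*

(iii) *$V_{ix}\ge V_{iy}-\epsilon$ if $x\in H_i$ and $y\in O(i)$.*

*Proof*

Initially (i) is clear, and (iii) is the $\epsilon$-CS property derived from (2) in section 3. For (ii), we need $v_{ix}\ge v_{iz}-2\epsilon$ for every $z\sim y$. If $z\not\sim x$, this follows from (2). Otherwise $H_i$ contains an object outside the sink of $x$, and we apply (2) twice through that object.

Now assume that (i)–(iii) hold before an iteration. We prove them in turn at its end.

For (i), it suffices by (7) to show that $p_x'\ge\max\{p_x,Q_x\}-\epsilon$. This is clear if $x$ receives no bid, so let $i$ win $x$. If $v_{ix}\ge w_i$, we even have

$$
p_x'\ge p_x+\epsilon\ge\max\{p_x,Q_x\}. \tag{8}
$$

Otherwise, the object $y$ supplied by (c) satisfies

$$
w_i\le v_{iy}\le V_{iy}+\epsilon\le\min\{v_{ix},V_{ix}\}+2\epsilon,
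$$

and the claim follows from (1).

For a source that does not bid, (ii) persists because its remaining objects keep their prices and $Q$ does not decrease. Let $i$ be a bidder, with $x\in H_i'$ and $H_i'\cup\{y\}$ mixed. For each $z\sim y$, we have $\max\{p_z,p_z'\}\ge a_{iy}-w_i$, by (1) if $z\in B_i$ and by (b) otherwise. Hence $V'_{iy}\le w_i=v'_{ix}+\epsilon$, which is (ii).

For (iii), let $x\in H_i'$. We may assume $y\not\sim x$. By (7),

$$
V'_{ix}\ge\min\{V_{ix},v_{ix},v'_{ix}\}.
$$

We have just shown that $v'_{ix}\ge V'_{iy}-\epsilon$. If $x\in H_i$, the other two terms satisfy the same bound by the induction hypothesis. If $x\notin H_i$, they are at least $v'_{ix}$ by (a) and (8). Q.E.D.

*Proof of proposition 1 for arbitrary $\epsilon$-CSS starts*

Let $\Pi_i=\max_{y\in O(i)}V_{iy}$. By (iii), the vectors $\Pi,Q$ satisfy $\epsilon$-CS on the support of $f$. Optimality at termination follows from proposition 4 and (5), as before.

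We have $\Pi_i\le C$, and (i) gives $Q_j\le D+\epsilon$ whenever $d_j>0$. So (6) holds for $\Pi_i$, with $D+\epsilon$ in place of $D$. Since $\pi_i\ge\Pi_i$, the best object of any bidder has price at most $K+n\epsilon$.

Suppose that the algorithm never terminates. Let $\ell_x$ be the limit inferior of $p_x$; it is nonnegative by (i). Let $T$ be the set of objects that receive infinitely many bids and have $\ell_x<\infty$. By the preceding paragraph, $T$ is nonempty.

On the sinks that meet $T$, the reference prices are bounded, by (i) and monotonicity, so they converge. Consider the subgraph formed by these sinks and their arcs, and let $F$ consist of its arcs that carry flow infinitely often. By (iii), the limiting reference prices and the corresponding profits in this subgraph satisfy $\epsilon$-CS on $F$. Proposition 4 makes no use of supplies or demands, so it applies to the subgraph. It gives sink prices $q^*_j$ such that

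$$
a_{ij}-q^*_j\ge a_{ik}-q^*_k\qquad\text{if }(i,j)\in F\text{ and }k\in A(i)\text{ meets }T. \tag{9}
$$

Choose $x\in T$ minimizing $\ell_x-q^*_x$. After the first bid for $x$, its price is always its latest winning bid. Hence there is an infinite sequence of iterations along which the winning bid for $x$ tends to $\ell_x$. Passing to a subsequence, we may assume that the winner $i$ and its best object $y\in B_i$ are fixed. In each of these iterations $y$ receives a bid, and by (a) and (1),

$$
p_y\le a_{iy}-w_i=b_{ix}+a_{iy}-a_{ix}-\epsilon .
$$

Thus $y\in T$. The arc from $i$ to the sink of $x$ lies in $F$, so (9) gives

$$
\ell_y\le\ell_x+a_{iy}-a_{ix}-\epsilon\le\ell_x+q^*_y-q^*_x-\epsilon .
$$

This contradicts the choice of $x$. Q.E.D.

## 6. Conclusions

For feasible integer problems with $0<\epsilon<1/\min\{M,N\}$ and regular starts, the validity of the transportation auction rests on the invariant (3), the inequality (5), and one rounding step. The argument also provides an explicit iteration bound and integer optimal dual variables. For the assignment phase of section 2, the theorem holds from every $\epsilon$-CSS start, even though prices need not be monotone. We have not obtained an iteration bound for starts that are not regular.
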